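# Exact Inference for Recursive Cardinality Models from a Single Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recursive Cardinality model weights $D$ binary variables by arbitrary functions of their counts over nested subsets. Tarlow, Swersky, Zemel, Adams and Frey (2012) showed that all marginals and an exact sample can be obtained in $\mathcal{O}(D\log^2 D)$ time when the nesting is balanced, and in $\mathcal{O}(D^2)$ time otherwise. We give a short, self-contained proof that starts from the sampler. The probability of each of its outputs is a telescoping product, and this one cancellation shows that the sampler is exact and identifies the partition function. The marginals then follow from the law of total probability. The proof needs no theory of belief propagation, no conditional independence argument, and no differentiation. It allows hard constraints, and the same cancellation handles models that also contain a tree of pairwise potentials.

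## 1 Introduction

Exact inference in a graphical model is usually explained by the sparsity of its graph. Cardinality potentials are tractable for a different reason: they may involve every variable, but they see only how many are on. The basic example, over $\boldsymbol y\in\{0,1\}^D$, is

$$p(\boldsymbol y)\;\propto\; f\Big(\sum_d y_d\Big)\prod_d f_d(y_d). \tag{1}$$

Tarlow et al. (2012) introduced Recursive Cardinality (RC) models, which have one such potential for each member of a nested family of subsets. They showed that balanced RC models admit exact marginalization and sampling in $\mathcal O(D\log^2 D)$ time, even when a compatible tree of pairwise potentials is added.

The existing derivations start from $p$ and work towards the algorithm. They must show that the upward pass computes partition functions of subtrees, that the downward pass computes complementary sums or derivatives, that these combine into marginals, and that the sampler uses the correct conditionals of $p$.

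We reverse the order. We write down a random process that divides a total among the leaves of a tree, and check in one line that its output has distribution $p$. From then on, every question about $p$ is a question about a process whose transition probabilities are known by definition. The theorem and, up to rescaling, the algorithm are those of Tarlow et al. Our contribution is the shorter proof.

## 2 Related Work

### 2.1 Summation Algorithms

Gail et al. (1981) computed count probabilities for independent binary variables by dynamic programming. Belfore (1995) reached $\mathcal O(D\log^2D)$ time by combining divide and conquer with the fast Fourier transform (FFT).

The closest work is that of Tarlow et al. (2012). They build a tree-structured model with auxiliary count variables, prove that it marginalizes to $p$, and rely on the exactness of sum-product and backward sampling on trees. For pairwise potentials they pass to a junction tree. Serang (2014) independently developed convolution trees for sums of integer variables. Thornton (2026) uses a similar upward recursion, again presented as sum-product, to count Boolean functions with prescribed Haar coefficients.

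### 2.2 Differentiation Algorithms

A second route obtains marginals as derivatives of the log partition function (Darwiche, 2003; Eisner, 2016). Reverse-mode differentiation computes all of them at a constant multiple of the cost of the upward pass (Baur & Strassen, 1983). This route still needs a proof that the upward pass is correct and a separate proof for the sampler. Ahmed et al. (2023), for example, treat the constraint $\sum_d y_d=k$ with one result for the normalizer, one for the derivatives, and one for sampling.

## 3 Other Normalization Arguments

The cancellation that we use is familiar in other settings. It converts weighted context-free grammars into probabilistic ones (Abney et al., 1999; Chi, 1999; Smith & Johnson, 2007), and it normalizes sum-product networks locally (Peharz et al., 2015). Turning potentials into conditionals and then propagating marginals is also the idea behind the set chains of Lauritzen and Spiegelhalter (1988) and the smoothing recursion of Durand et al. (2004). We claim neither device as new. Our observation is that, when the cancellation comes first, it replaces all the separate correctness arguments for RC models, including the junction tree argument.

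## 4 Recursive Cardinality Potentials

### 4.1 Model Structure

A family $\mathcal S$ of nonempty subsets of $\{1,\dots,D\}$, with $D\ge2$, is *nested* if any two members that intersect are comparable by inclusion. As in Tarlow et al. (2012), the family is given by a rooted binary tree $\mathcal T$ with leaves $1,\dots,D$. Each member of $\mathcal S$ is the set $s_v$ of leaves below some node $v$. Every nested family has such a tree (Section 5.4).

Let $n_v=|s_v|$, let $o$ be the root, and let $h$ be the height. The tree is *balanced* if $h=\mathcal O(\log D)$. When $v$ is internal, $l$ and $r$ denote its children.

Each node has an arbitrary potential $f_v:\{0,\dots,n_v\}\to[0,\infty)$, with $f_v\equiv1$ if $s_v\notin\mathcal S$. The model is

$$p(\boldsymbol y)\;\propto\;W(\boldsymbol y)=\prod_v f_v\Big(\sum_{d\in s_v}y_d\Big), \tag{2}$$

where $W$ is not identically zero. Potentials at leaves are unary potentials, so Eq. (1) is a special case with any balanced tree.

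### 4.2 The Inference Guarantee

As usual for FFT-based bounds, we count exact arithmetic operations, with roots of unity available. Comparisons, lookups of potentials, and uniform draws from $[0,1]$ also have unit cost.

**Theorem 1** (Tarlow et al., 2012). *The partition function $\sum_{\boldsymbol y}W(\boldsymbol y)$, the marginal distributions of all the counts $\sum_{d\in s_v}y_d$ (including those of the single variables), and an exact sample from $p$ can be computed in*

$$\mathcal O\big(\min\{hD\log D,\;D^2\}\big)$$

*time and $\mathcal O(hD)$ space. For a balanced tree, this is $\mathcal O(D\log^2D)$ time and $\mathcal O(D\log D)$ space.*

## 5 Fast Splitting Formulation

**Overview.** We place a random number of tokens at the root, and each node divides its tokens at random between its children. Section 5.1 shows that the tokens reaching the leaves form a sample from $p$. Section 5.2 reads off the marginals, and Section 5.3 counts operations, which completes the proof of Theorem 1.

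### 5.1 Detailed Description

Put $c_v(0)=c_v(1)=1$ at every leaf. Working upwards, define

$$c_v(k)=\sum_{i+j=k}a_l(i)\,a_r(j)\quad(v\text{ internal}),\qquad a_v(k)=f_v(k)\,c_v(k)\quad(\text{all }v), \tag{3}$$

and let $Z=\sum_k a_o(k)$.

The *splitting process* draws $z_o=k$ with probability $a_o(k)/Z$ and then works downwards. At an internal node with $z_v=k$, it uses fresh randomness to draw a pair $(z_l,z_r)=(i,j)$ with $i+j=k$, with probability

$$\frac{a_l(i)\,a_r(j)}{c_v(k)}. \tag{4}$$

These probabilities sum to one by the definition of $c_v$. The output is the vector of values at the leaves.

**Proposition 1.** *The process is well defined, and it outputs each $\boldsymbol y$ with probability $W(\boldsymbol y)/Z$.*

*Proof.* Take $\boldsymbol y$ with $W(\boldsymbol y)>0$, and let $k_v$ be its count on $s_v$. All the numbers $a_v(k_v)$ are positive, because they are positive at the leaves and $a_v(k_v)\ge f_v(k_v)a_l(k_l)a_r(k_r)$ elsewhere. In particular $Z>0$. The process draws only values with $a_v(k)=f_v(k)c_v(k)>0$, so it never divides by zero and never outputs a vector of weight zero.

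The output is $\boldsymbol y$ exactly when $z_v=k_v$ for all $v$. This has probability

$$\frac{a_o(k_o)}{Z}\prod_{v\text{ internal}}\frac{a_l(k_l)\,a_r(k_r)}{c_v(k_v)}\;=\;\frac1Z\prod_v\frac{a_v(k_v)}{c_v(k_v)}\;=\;\frac{W(\boldsymbol y)}{Z}, \tag{5}$$

since every node other than the root is a child exactly once, and $c_v=1$ at the leaves. □

Summing over $\boldsymbol y$ gives $Z=\sum_{\boldsymbol y}W(\boldsymbol y)$. Thus $Z$ is the partition function, and the process samples exactly from $p$.

### 5.2 Marginals

Let $\mu_v$ be the distribution of $z_v$ in the process. Tokens are conserved, so Proposition 1 makes $\mu_v$ the marginal under $p$ of the count on $s_v$. At the root, $\mu_o=a_o/Z$. Below it, Eq. (4) and the law of total probability give

$$\mu_l(i)=a_l(i)\sum_j a_r(j)\,\rho_v(i+j),\qquad\text{where }\rho_v(k)=\frac{\mu_v(k)}{c_v(k)}, \tag{6}$$

and symmetrically for $\mu_r$. Values with $c_v(k)=0$ are never drawn, and for them we set $\rho_v(k)=0$.

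### 5.3 Asymptotics

The sums in Eqs. (3) and (6) are coefficients of polynomial products. The first is the coefficient of $x^k$ in $\big(\sum_i a_l(i)x^i\big)\big(\sum_j a_r(j)x^j\big)$. The second is the coefficient of $x^{i+n_r}$ in $\big(\sum_k\rho_v(k)x^k\big)\big(\sum_j a_r(j)x^{n_r-j}\big)$. An internal node therefore needs three products of polynomials of degree at most $n_v$. All other work at a node, including the random draw, takes $\mathcal O(n_v)$ operations.

The FFT computes each product in $\mathcal O(n_v\log n_v)$ time and $\mathcal O(n_v)$ space. For completeness, we recall the standard argument (see Bernstein, 2008). If $\deg U,\deg V<m$ and $\omega\neq0$, the residues of $U+x^mV$ modulo $x^m\mp\omega$ are $U\pm\omega V$, and these determine $U$ and $V$ in $\mathcal O(m)$ operations. A product modulo $x^{2m}-\omega^2$ thus costs two products of half the size plus $\mathcal O(m)$. Start from $x^N-1$, with $N$ the least power of two above the degree of the product. Every $\omega$ that arises is an $N$th root of unity, and there are $\log_2N$ levels of cost $\mathcal O(N)$ each.

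Each leaf belongs to at most $h+1$ sets $s_v$, so $\sum_v n_v\le(h+1)D$. The total is $\mathcal O(hD\log D)$ time and $\mathcal O(hD)$ space.

Alternatively, evaluating the sums directly takes $\mathcal O(n_ln_r)$ time at node $v$. Each pair of leaves is separated at exactly one node, so $\sum_{v\text{ internal}}n_ln_r=\binom D2$. This gives $\mathcal O(D^2)$ time on every tree and proves Theorem 1. □

### 5.4 Minor Extensions

**Choosing the Tree.** Given only $\mathcal S$, add the full set and the singletons. Inclusion arranges these sets in a tree, of depth $t$ say. Connect each set to its children through a binary tree. By Kraft's inequality, a child of size $m$ in a set of size $n$ can be placed at depth at most $\lceil\log_2(n/m)\rceil$ in this binary tree. Summing along a path from the root to a leaf gives $h\le t+\log_2D$. So every family with $\mathcal O(\log D)$ levels of nesting has a balanced tree.

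**Removing the Divisions.** Define $b_o=f_o/Z$ and

$$b_l(i)=f_l(i)\sum_j a_r(j)\,b_v(i+j), \tag{7}$$

and symmetrically for $b_r$. Then $\mu_v=c_vb_v$ at every node. This holds at the root. If it holds at $v$, then $b_v$ may replace $\rho_v$ in Eq. (6), because $a_l(i)a_r(j)=0$ whenever $c_v(i+j)=0$. Hence it holds at both children. Up to the factor $Z$, the $b_v$ are the downward variable-to-factor messages of Tarlow et al., so the correctness of their algorithm is a corollary.

### 5.5 Major Extension

We now add nonnegative pairwise potentials on the edges of a forest $\mathcal E$:

$$p(\boldsymbol y)\;\propto\;\prod_{(d,d')\in\mathcal E}\theta_{dd'}(y_d,y_{d'})\;\prod_v f_v\Big(\sum_{d\in s_v}y_d\Big), \tag{8}$$

where the right side is not identically zero. Fix a constant $w\ge1$. Call $\mathcal E$ and $\mathcal T$ *compatible* if, for each node $v$, some set of at most $w$ variables touches every edge between $s_v$ and its complement.

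Tarlow et al. describe compatibility through a junction tree whose separators hold one count and one binary variable, and defer the details to an appendix that is not in the arXiv version. The binary variable in such a separator must touch every edge between the two sides, so their description falls under $w=1$. For general $w$, the condition is that of bounded maximum matching width (see Jeong et al., 2015).

We use the same splitting process, attaching a bounded number of bits to each count, as is usual in dynamic programming over graph decompositions.

Root each component of $\mathcal E$, and let $\pi(d)$ be the parent of $d$ there. Say that leaf $d$ of $\mathcal T$ *mentions* the variable $d$, and also $\pi(d)$ if it exists. For a leaf $v$, let $K_v$ be the set of variables it mentions. For an internal node $v$, let $K_v$ be the set of variables mentioned both by a leaf in $s_v$ and by a leaf outside $s_v$. Then $K_v\subseteq K_l\cup K_r$.

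A *value* at $v$ is now a pair $(k,\sigma)$ with $0\le k\le n_v$ and $\sigma\in\{0,1\}^{K_v}$. At leaf $d$ we require $k=\sigma(d)$. Values at the two children of $v$ are added by the rule

$$(i,\sigma)+(j,\tau)=\big(i+j,\;(\sigma\cup\tau)|_{K_v}\big) \tag{9}$$

if $\sigma$ and $\tau$ agree on $K_l\cap K_r$. Otherwise the sum is undefined. The potential of $(k,\sigma)$ at $v$ is $f_v(k)$, multiplied by $\theta_{d\pi(d)}\big(\sigma(d),\sigma(\pi(d))\big)$ if $v$ is a leaf $d$ for which $\pi(d)$ exists.

**Proposition 2.** *If $\mathcal E$ and $\mathcal T$ are compatible, the conclusions of Theorem 1 hold for Eq. (8). The pairwise marginals on $\mathcal E$ are obtained within the same bounds.*

*Proof.* Consider assignments of values to nodes with $z_v=z_l+z_r$ at every internal node. Each $\boldsymbol y$ gives one, namely $z_v=(\sum_{d\in s_v}y_d,\;\boldsymbol y|_{K_v})$, and the product of its potentials is the right side of Eq. (8).

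There are no other such assignments. If two leaves mention $u$, then $u\in K_x$ for every node $x$ on the paths from those leaves up to the two children of their lowest common ancestor. Both bits for $u$ are therefore carried up unchanged, and Eq. (9) forces them to agree. So the leaves describe a single $\boldsymbol y$, and they determine all the other values.

This correspondence is the only property of addition used in Sections 5.1 and 5.2. Those sections thus apply as written, with $c_v=1$ on all leaf values and with undefined sums omitted. The marginal at leaf $d$ is now that of $(y_d,y_{\pi(d)})$.

For the cost, let $v$ be internal, and let $C$ be a set of at most $w$ variables touching all edges that leave $s_v$. A variable $u$ is mentioned only by itself and its children in $\mathcal E$. So if $u\in K_v$, some edge between $u$ and a child of $u$ leaves $s_v$, which gives $u\in C\cup\pi(C)$. Hence $|K_v|\le2w$, and this also holds at the leaves. The sets $K_v$ can be found in one upward pass by counting mentions.

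Each internal node has at most $2^{4w}$ pairs $(\sigma,\tau)$. For each pair, the sums over counts in Eqs. (3) and (6) are the polynomial products of Section 5.3. Time and space therefore grow by only a constant factor. □

As in Tarlow et al., either structure can be chosen freely, already with $w=1$.

- **Given $\mathcal T$:** at each internal node, join the leftmost leaves of its two children. This produces a spanning tree $\mathcal E$ in which every edge leaving $s_v$ touches the leftmost leaf of $s_v$.
- **Given $\mathcal E$:** let $\mathcal S$ contain, for each $u$, the set consisting of $u$ and its descendants in $\mathcal E$, and build $\mathcal T$ as in Section 5.4. Each $s_v$ is then either a union of components, or a union of some of the following: a single vertex $u$ and the subtrees rooted at its children. In the first case no edge leaves $s_v$, and in the second all such edges touch $u$. If $\mathcal E$ has depth $\mathcal O(\log D)$, then $\mathcal T$ is balanced and inference takes $\mathcal O(D\log^2D)$ time. For any depth it takes $\mathcal O(D^2)$ time.

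## 6 Discussion

Correctness rests on Eq. (5). We never need to know that $a_v$ is a sum over configurations of a subtree, and no sums over the complement of a subtree appear. Nor do we prove a Markov property of $p$, since the splitting process has that property by construction.

The other ingredient, fast convolution, is needed by any proof. Take nonzero nonnegative sequences $\alpha$ and $\beta$, and put potentials only on the two children of the root, with $f_l(i)=\alpha_i/\binom{n_l}{i}$ and $f_r(j)=\beta_j/\binom{n_r}{j}$. Then $Z\mu_o$ is the convolution of $\alpha$ and $\beta$, so Theorem 1 itself yields a nearly linear convolution algorithm.

Like the original result, the proof concerns exact arithmetic and gives no bound on floating-point error.
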